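# Univariate Normal Mixtures and the Computational Limits of Bayesian Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Location-scale mixtures of univariate normals are the basic model of Bayesian clustering. Finite-dimensional discrete priors are often chosen for them in the hope of easier computation, and for some of these priors the mixing measure can be simulated exactly given the latent parameters. We show that the posterior given the data is nevertheless intractable. Under the randomized exponential time hypothesis, no polynomial-time algorithm samples the posterior clustering of $n$ real observations, even with a Kullback–Leibler error of $n^{1-\gamma}$. The result covers the Dirichlet and normalized generalized gamma multinomial processes, their infinite-dimensional limits, the Pitman–Yor process and mixtures of finite mixtures. The hyperparameters are fixed, and the hard datasets are iid samples from finite normal mixtures. Approximating the number of clusters, the marginal likelihood or the maximum likelihood is also intractable. The proof uses the Fisher information of a few wide components to couple many narrow ones, so that the choice of which narrow components to fit encodes the clique problem.

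**Keywords:** Bayesian nonparametrics; Computational complexity; Normalized random measures; Number of clusters; Random partitions.

## 1 Introduction

Since Escobar and West (1995) and Richardson and Green (1997), new discrete priors and new samplers have routinely been tested on the model

$$(X_l\mid\theta_l)\overset{\text{ind}}{\sim}\mathcal N(\cdot\,;\theta_l),\qquad(\theta_l\mid\tilde p)\overset{\text{iid}}{\sim}\tilde p=\sum_{h=1}^H\pi_h\delta_{\tilde\theta_h},\qquad l=1,\dots,n.\tag{1}$$

Here $H\le\infty$, and $\mathcal N(\cdot\,;\theta)$ is the normal density on $\mathbb R$ with mean and standard deviation $\theta=(\mu,s)$. Lijoi, Prünster and Rigon (2024) proposed normalized infinitely divisible multinomial (NIDM) processes as finite-dimensional priors for $\tilde p$. For the normalized generalized gamma (NGG) case they showed how to draw $\tilde p$ exactly given $\theta_1,\dots,\theta_n$. In (1), however, the $\theta_l$ are latent, and they are updated by a Markov chain. It is natural to ask whether some algorithm, for some prior of this kind, samples the clustering itself in polynomial time.

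Available guarantees do not answer this question. Franzolini and Gaffi (2026) bound the cost of one iteration of slice samplers. Mou et al. (2019) prove polynomial mixing for a tempered posterior with two symmetric components. On the negative side, Tosh and Dasgupta (2014) exhibit slow mixing of a particular Gibbs sampler. Lower bounds against all algorithms have relied on multivariate observations: see Sontag and Roy (2011) for topic models, Tosh and Dasgupta (2018, 2019) for Gaussian mixtures in growing dimension, and Mahajan et al. (2012) for planar $k$-means.

On the real line the evidence points towards tractability. Dynamic programming solves $k$-means (Bellman, 1973) and finds the modal partition of certain Dirichlet process mixtures (Dahl, 2009). Univariate normal mixtures can also be fitted, up to a constant factor in $L^1$, in nearly linear time for any fixed number of components (Li and Schmidt, 2017).

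We prove that (1) is intractable for all the standard priors. To our knowledge this is the first lower bound of its kind for univariate normal mixtures, for either posterior sampling or maximum likelihood.

The mechanism is as follows. Suppose that the data consist of a few wide components and many narrow spikes, and that the prior cannot afford a component for every spike. An omitted spike must be absorbed by the wide components. It displaces them slightly, and this changes the cost of omitting every other spike. The posterior therefore maximizes a quadratic function of the set of omitted spikes, with coefficients determined by the Fisher information. We show that this quadratic problem can encode cliques of any fixed size, although all the spikes lie on a line.

Three ideas are borrowed. Passing from optimization to sampling by enlarging the sample follows Tosh and Dasgupta (2019). The emergence of a fixed price per cluster is familiar from small-variance asymptotics (Broderick et al., 2013). Sidon sets and piecewise linear functions were used to encode cliques by Froese et al. (2025), for norm maximization over zonotopes with freely chosen generators. Our generators must lie on the score curve of a univariate mixture, and our lower bound must hold against all competing normal mixtures. These two requirements account for most of the work.

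Section 2 describes the priors and the computational problem. Section 3 states the main results, and Section 4 gives the construction behind them. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Discrete priors and the computational problem

The atoms $\tilde\theta_h$ in (1) are iid from $P$ and independent of the weights. We consider the two customary baseline measures. In both, $s^{-2}\sim\text{Gamma}(a,b)$ with rate $b$, and

$$\text{(I)}\quad\mu\sim N(0,v)\ \text{ independently of } s,\qquad\qquad\text{(C)}\quad(\mu\mid s)\sim N(0,vs^2).$$

The numbers $a,b,v$ are arbitrary fixed positive rationals. Choice (I) is that of Lijoi et al. (2024), and (C) is the conjugate one.

Ties among the $\theta_l$ partition $\{1,\dots,n\}$ into $K_n$ clusters. We write $K_n(m)$ for the number of clusters with at least $m$ members. The prior probability of a given partition with block sizes $n_1,\dots,n_k$ is the exchangeable partition probability function (EPPF) $\Pi_H(n_1,\dots,n_k)$. Only a weak property of it is needed.

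**Definition 1.** A family of EPPFs is *regular* if there are $C<\infty$ and $\alpha<1$ such that, for all its members, all $k\le H$ and all $n_1+\dots+n_k=n$,

$$\Pi_H(n_1,\dots,n_k)\ge\exp\{-C(k\log(n+1)+n^\alpha)\}\prod_{j=1}^k(n_j/n)^{n_j}.\tag{2}$$

Let $\rho$ be a Lévy density of infinite total mass, and set $\psi(u)=\int_0^\infty(1-e^{-ux})\rho(x)\,dx$. The weights of a NIDM process are obtained by normalizing $H$ iid variables with Laplace transform $e^{-c\psi(u)/H}$. By $H=\infty$ we mean the corresponding normalized random measure with independent increments (Regazzini et al., 2003).

**Proposition 1.** *Suppose that $\rho$ is bounded away from zero near the origin and that $\psi(u)=O(u^\alpha)$ as $u\to\infty$, for some $\alpha<1$. Then, for every fixed $c>0$, the NIDM family with $H\in\{1,2,\dots,\infty\}$ is regular.*

**Example 1** (Dirichlet and NGG multinomial processes)**.** Proposition 1 applies to $\rho(x)\propto x^{-1-\sigma}e^{-\kappa x}$ for all admissible $\sigma\in[0,1)$ and $\kappa\ge0$. This includes the Dirichlet and NGG processes and their multinomial versions.

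**Example 2** (Pitman–Yor process)**.** The EPPF is $\prod_{i<k}(c+i\sigma)\prod_j(1-\sigma)_{n_j-1}/(c+1)_{n-1}$. It is at least $(n+1)^{-Ck}\prod_jn_j!/n!$, which implies (2).

**Example 3** (Mixtures of finite mixtures)**.** Take a regular family and give $H$ a prior with masses at least $(H+1)^{-CH}$, such as a shifted Poisson or geometric law. Retaining only the term $H=k$ shows that the resulting EPPF satisfies (2) for every $k$. We treat this prior as a case of $H=\infty$.

An algorithm receives rational data and $H$, and its running time is measured against the length of this input. We ask very little of its output.

**Definition 2.** Let $\gamma\in(0,1)$. A randomized algorithm that returns a partition is *$\gamma$-accurate* on an input if the law $\mathcal Q$ of its output and the posterior law $\mathcal P$ of the partition satisfy at least one of

$$d_{\rm TV}(\mathcal Q,\mathcal P)\le1/4,\qquad{\rm KL}(\mathcal Q\,\|\,\mathcal P)\le n^{1-\gamma}.$$

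The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{\delta m})$. We use it only through the following standard consequence (Impagliazzo et al., 2001; Chen et al., 2006).

> **(K)** There is no constant $C$ such that, for every fixed $r$, some bounded-error algorithm decides in time $O(N^C)$ whether a graph on $N$ vertices has a clique of size $r$.

## 3 Intractability of posterior inference

Throughout this section we assume rETH. We fix a regular family of priors, a baseline measure of type (I) or (C), and $\gamma\in(0,1)$.

### 3.1 Finite-dimensional priors

**Theorem 1.** *No polynomial-time randomized algorithm is $\gamma$-accurate on all inputs with $H\le n^\gamma$ and $\max_l|X_l|\le\log n$.*

In particular, any Markov chain whose initialization and transitions take polynomial time needs superpolynomially many steps on some datasets. The Kullback–Leibler part of Definition 2 extends the conclusion to variational approximations that can be fitted and sampled in polynomial time.

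### 3.2 Nonparametric priors and number of clusters

Taking $H$ large or infinite does not remove the obstacle. Even the order of magnitude of the number of clusters is then hard to determine.

**Theorem 2.** *Let $H=H_n\in[n^\gamma,\infty]$ be computable in time polynomial in $n$. No polynomial-time randomized algorithm, given the data and integers $m$ and $K\ge2$, distinguishes with probability at least $2/3$ between the cases*

$$\mathbb P\{K_n(m)\le K\mid X_1,\dots,X_n\}\ge1-e^{-n^{1-\gamma}}$$

*and*

$$\mathbb P\{K_n(m)\ge K^2\mid X_1,\dots,X_n\}\ge1-e^{-n^{1-\gamma}}.$$

*Moreover, no polynomial-time randomized algorithm is $\gamma$-accurate on all inputs. Under* (I)*, both statements hold for data with $\max_l|X_l|\le\sqrt n$. Under* (C)*, the first holds with $m=1$, that is, for $K_n$ itself.*

### 3.3 Marginal and maximum likelihood

**Theorem 3.** *In the setting of either Theorem 1 or Theorem 2, no bounded-error polynomial-time algorithm approximates the log marginal likelihood within $n^{1-\gamma}$.*

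*In the setting of Theorem 1, consider normal mixtures with at most $H$ components and standard deviations at least $1/n$. No bounded-error polynomial-time algorithm approximates their maximum log-likelihood within $n^{1-\gamma}$.*

**Remark 1.** The hard datasets are iid samples, rounded to finite precision, from a finite normal mixture that depends on $n$. The statements about $\gamma$-accuracy remain true if accuracy is required only with probability $9/10$ over such a sample.

## 4 Posterior characterization on the hard instances

We fix a clique size $r\ge2$ and let $N\to\infty$. Constants in $O(\cdot)$ and rates in $o(\cdot)$ may depend on $r$ and on the prior. They are uniform in the graph and in the subsets and mixtures considered below. No exponent of $N$ depends on $r$.

### 4.1 A quadratic problem on the score curve

Let $\phi$ be the standard normal density, and set

$$d=r(r+1)/2,\qquad f_0(x)=\frac1d\sum_{j=1}^d\phi(x-2^j).$$

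From now on, a *mixture* is a finite combination of normal densities with positive weights that need not sum to one. Let $f_\eta$ be the $d$-component mixture whose weights, means and standard deviations are listed in $\eta\in\mathbb R^{3d}$, with $f_{\eta_0}=f_0$. Define the score and the Fisher information by

$$U(x)=\nabla_\eta\log f_\eta(x)\big|_{\eta_0},\qquad F=\int UU^\top f_0.$$

The matrix $F$ is positive definite. We write $\langle w,w'\rangle=w^\top F^{-1}w'$ and $\|w\|^2=\langle w,w\rangle$.

A *system* is a list of sites $y_i\in\mathbb R$ and costs $\beta_i\in\mathbb R$, for $i=1,\dots,M$. Sites may be repeated. For $S\subseteq\{1,\dots,M\}$, let

$$Q(S)=\frac12\Big\|\sum_{i\in S}U(y_i)\Big\|^2-\sum_{i\in S}\beta_i,\qquad Q^*=\max_SQ(S)\ge0.$$

**Proposition 2.** *There is a finite set $\mathcal Y\subset\mathbb Q$, depending only on $r$, with the following property. For large $N$, every graph on $N$ vertices with at least one edge determines a number $Q_0$ and two systems with sites in $\mathcal Y$ and $M,|\beta_i|\le N^{11}$.*

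1. *For the first system, $Q^*\ge Q_0+3$ if the graph has an $r$-clique, and $Q^*\le Q_0-3$ otherwise.*
2. *For the second system, let $S$ be any set with $Q(S)\ge Q^*-2$. If the graph has an $r$-clique, then $Q^*\ge Q_0+3$ and $d+M-|S|\ge N^{10}$. Otherwise $Q^*=Q_0$ and $d+M-|S|\le N^5$.*

*The systems and $Q_0$ can be computed to precision $1/B$ in time $O((NB)^C)$, with $C$ an absolute constant.*

### 4.2 A normal mixture with spikes

Take either system, and put

$$\varepsilon=N^{-1100},\quad L=\log(1/\varepsilon),\quad p=3\varepsilon L,\quad\zeta=\varepsilon^{1/16},\quad t=\varepsilon^{10}.$$

Thus $M,|\beta_i|\le\varepsilon^{-1/100}$. Define

$$x_i=y_i+5i\zeta,\qquad\tau_i=\frac{\varepsilon^4e^{-3/2-\varepsilon\beta_i}}{\sqrt{2\pi}\,f_0(x_i)},\qquad g_i=\mathcal N(\cdot\,;(x_i,\tau_i)),\qquad\nu=f_0+\varepsilon\sum_{i=1}^Mg_i.$$

The windows $B_i=[x_i-2\zeta,x_i+2\zeta]$ are disjoint for large $N$. The widths $\tau_i$ are chosen so that

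$$\int\varepsilon g_i\log\frac{\varepsilon g_i}{f_0(x_i)}-\varepsilon=p+\varepsilon^2\beta_i.\tag{3}$$

To first order, therefore, omitting any one spike costs $p$.

Let ${\rm kl}(y,z)=y\log(y/z)-y+z\ge0$. For a mixture $f$, set

$$D(\nu\|f)=\int{\rm kl}(\nu,f),\qquad\mathcal D(f)=\int\Big\{\nu\log\frac{\nu}{f+t}-\nu+f\Big\}.$$

A component $(\mu,s)$ is *attached to $i$* if $s\le\zeta^2$ and $|\mu-x_i|\le\zeta$. The next result identifies every mixture that is competitive when each component has price $p$.

**Proposition 3.**

1. *For every $S$ there is a mixture $f_S$ with $d+M-|S|$ components, bounded means and standard deviations in $[\varepsilon^5,2]$, such that*
$$D(\nu\|f_S)\le p|S|-\varepsilon^2\{Q(S)-o(1)\}.$$
2. *Let $f$ be a mixture with $V$ components and mass at most $2$, such that $\mathcal D(f)+pV\le p(d+M)+\varepsilon$. Let $S$ be the set of indices with no attached component. For large $N$, $f$ consists of $d$ unattached components of weight at least $1/(2d)$ and, for each $i\notin S$, exactly one component attached to $i$, of weight at least $2\varepsilon^{3/2}$. Moreover,*
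$$\mathcal D(f)+pV\ge p(d+M)-\varepsilon^2\{Q(S)+o(1)\}.$$

### 4.3 The posterior law of the partition

With $\alpha$ as in (2), set

$$A=\lceil\max\{100,\,3/(1-\alpha),\,4/\gamma\}\rceil,\qquad n=\varepsilon^{-A},\qquad\bar n=\frac{n}{1+M\varepsilon},\qquad\bar\nu=\frac{\nu}{1+M\varepsilon}.$$

Call $Y_1,\dots,Y_n$ *typical* if $n^{-2}\le|Y_l|\le\log n$ for all $l$ and their empirical distribution function is uniformly within $n^{-1/2}\log n$ of that of $\bar\nu$. An iid sample from $\bar\nu$, rounded to multiples of $n^{-3}$, is typical with probability tending to one. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, normal tail bounds and $\sup\bar\nu=O(\varepsilon^{-3})$.

There are two ways to make components scarce.

- **Budget design.** Take $X_l=Y_l$ and $H=d+M-|S^*|$, where $S^*$ maximizes $Q$.
- **Price design.** Take any $H\in[d+M,\infty]$. Under (I), set $X_l=Y_l+\Delta$, where $\Delta$ is an integer within $1$ of $\sqrt{2v\bar np}$. Under (C), set $X_l=\lambda Y_l$, where $\lambda$ is a power of two with $2a\log\lambda=\bar np+O(1)$.

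Let $m=\lceil n\varepsilon^{3/2}\rceil$. Given a partition, let $\hat S$ be the set of indices $i$ for which no cluster of size at least $m$ has more than half of its $Y_l$ in $B_i$.

**Proposition 4.** *In either design, for typical data and large $N$, the event*

$$Q(\hat S)\ge Q^*-2,\qquad K_n(m)=d+M-|\hat S|$$

*has posterior probability at least $1-e^{-n\varepsilon^2/3}$. In the price design under* (C)*, the equality $K_n=K_n(m)$ may be added to this event.*

## 5 Discussion

An explicit EPPF and an exactly simulable conditional law do not make the mixture posterior tractable. Within the regular class, no choice of prior for the weights does.

The results are conditional, asymptotic and worst-case over the generating mixture. They do not imply that current samplers fail on any particular dataset. They require a prior that rations components. In Theorem 1, $H$ may be smaller than the true number of components. In Theorem 2, the data lie in the tail of the baseline measure. Under (C) the data are then very large, though of polynomial bit length; equivalently, one may leave the data unchanged and supply a very small rate $b$ as part of the input.

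We have not proved hardness for a nonparametric prior whose baseline measure is well matched to the data. The construction also depends on unequal variances. Finally, the lower bound is superpolynomial but does not establish NP-hardness, and it remains open whether (1) admits a quasi-polynomial sampler.

# APPENDIX

## A Proofs

### A.1 Proof of Proposition 1

Rescaling the jumps does not change $\tilde p$, so we may assume $\rho\ge\rho_0>0$ on $(0,2]$. By James et al. (2009),

$$\Pi_\infty(n_1,\dots,n_k)=\frac{c^k}{\Gamma(n)}\int_0^\infty u^{n-1}e^{-c\psi(u)}\prod_{j=1}^k\Big\{\int_0^\infty x^{n_j}e^{-ux}\rho(x)\,dx\Big\}\,du.$$

Restrict $u$ to $[n,n+1]$ and the $j$th inner integral to $[n_j/n,(n_j+1)/n]$. Stirling's bound gives

$$\Pi_\infty(n_1,\dots,n_k)\ge\frac{e^{-c\psi(n+1)}}{e^2\sqrt n}\Big(\frac{c\rho_0}{e^2n}\Big)^k\prod_j(n_j/n)^{n_j}.$$

Theorem 3 of Lijoi et al. (2024) states that $\Pi_H/\Pi_\infty\ge H!/\{H^k(H-k)!\}$ for $k\le H$. This lower bound is at least $k!/k^k\ge e^{-k}$, and (2) follows. ∎

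### A.2 Proof of Proposition 2

**Step 1: a quadratic form with a prescribed kernel.** For $\delta\in\mathbb R^{3d}$, write $T_y(\delta)=U(y)^\top\delta$. Then

$$f_0(y)T_y(\delta)=\sum_{j=1}^dR_j(y)\phi(y-2^j),\qquad R_j(y)=\xi_{0j}+\xi_{1j}y+\xi_{2j}y^2,$$

and $\delta\mapsto(\xi_0,\xi_1,\xi_2)$ is a linear bijection. The functions $y^l\phi(y-2^j)$ are linearly independent, so $F$ is positive definite.

Label the points $1,\dots,d$ as $y(g)$, for $1\le g\le r$, and $y(g,h)$, for $1\le g<h\le r$. We call them *reading sites*. On the subspace $\mathcal V=\{\xi_0=\xi_2=0\}$, the values of $T_y$ at the reading sites form a system of linear coordinates. This is because the generalized Vandermonde matrix $(e^{2^jy})_{j,y\le d}$ is nonsingular.

Put $\Gamma_{gh}=T_{y(g,h)}-T_{y(g)}-T_{y(h)}$. Let $G$ be the positive semidefinite matrix for which $\xi_1^\top G\xi_1=\sum_{g<h}\Gamma_{gh}(\delta)^2$ on $\mathcal V$. For an integer $C_1$ larger than the operator norm of $G$, define

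$$E(\delta)=\xi_1^\top G\xi_1+2\xi_0^\top G\xi_2+C_1(|\xi_0|^2+|\xi_2|^2).$$

This form is positive semidefinite. Its kernel consists of the $\delta\in\mathcal V$ at which all the $\Gamma_{gh}$ vanish. In particular, $\Gamma_{gh}(\delta)^2=O(E(\delta))$ on $\mathbb R^{3d}$.

Let $\mathcal L$ be the linear span of the quadratic forms $T_y^2$, $y\in\mathbb Q$. We claim that $E\in\mathcal L$. The sums $2^i+2^j$, $i\le j$, are distinct. Hence the functions

$$y^l\phi(y-2^i)\phi(y-2^j),\qquad0\le l\le4,\quad i\le j,$$

are linearly independent, also as functions on $\mathbb Q$. Expanding $f_0(y)^2T_y(\delta)^2$ in these functions shows that every coefficient of every polynomial $R_iR_j$ belongs to $\mathcal L$. The coefficient of $y^2$ in $R_iR_j$ is $\xi_{1i}\xi_{1j}+\xi_{0i}\xi_{2j}+\xi_{2i}\xi_{0j}$. The constant and quartic coefficients of $R_j^2$ are $\xi_{0j}^2$ and $\xi_{2j}^2$. The claim follows.

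**Step 2: cancelling the Fisher information.** The form $\delta^\top F\delta=\int T_y(\delta)^2f_0(y)\,dy$ lies in the interior, relative to $\mathcal L$, of the convex cone generated by the $T_y^2$, $y\in\mathbb Q$. Otherwise some nonzero linear functional on $\mathcal L$ would be nonnegative on each $T_y^2$ and nonpositive on their integral. By continuity it would vanish on every $T_y^2$, a contradiction.

Choose a finite set of rationals that contains the reading sites and whose forms $T_y^2$ span $\mathcal L$. Subtracting a small multiple of $E$ and of these forms keeps $\delta^\top F\delta$ in the cone. We obtain a rational $\lambda_0>0$, a finite set $\mathcal Y_0\subset\mathbb Q$ containing the chosen points, and weights $w_y>0$ such that

$$\delta^\top F\delta=\lambda_0E(\delta)+\sum_{y\in\mathcal Y_0}w_yT_y(\delta)^2.\tag{4}$$

After a small perturbation, all the weights except those of a basis of $\mathcal L$ are rational. The basis weights then solve a fixed nonsingular linear system. Its entries come from elementary functions and one-dimensional integrals with Gaussian tails. Thus all these constants, which depend only on $r$, are computable to precision $1/B$ in time $O(B^C)$.

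**Step 3: encoding the graph.** Give vertex $u\in\{1,\dots,N\}$ the code $\omega(u)=N(u+2Nu^2)$. The sum $\omega(u)+\omega(u')$ determines $u+u'$ and $u^2+u'^2$, and hence the unordered pair $\{u,u'\}$.

At a site $y(g)$, call the vertex codes *allowed*. At a site $y(g,h)$, call the sums $\omega(u)+\omega(u')$ over edges $uu'$ allowed. For a reading site $y$, form $Z_y$ by choosing, for each allowed value $\omega$, one integer within $1$ of $w_y\omega$.

For any other $y\in\mathcal Y_0$, let $Z_y$ be the set of integers of modulus at most $C_2N^4$. Choose the integer $C_2$ so that $|w_yT_y(\delta)|\le C_2N^4$ whenever $\delta\in\mathcal V$ takes allowed values at all reading sites.

Define

$$\chi_y(T)=\max_{z\in Z_y}\Big(zT-\frac{z^2}{2w_y}\Big)=\frac{w_yT^2}2-\frac{{\rm dist}(w_yT,Z_y)^2}{2w_y}.$$

By (4),

$$\Psi(\delta):=-\frac12\delta^\top F\delta+\sum_y\chi_y(T_y(\delta))=-\frac{\lambda_0}2E(\delta)-\sum_y\frac{{\rm dist}(w_yT_y(\delta),Z_y)^2}{2w_y}.$$

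If $u_1,\dots,u_r$ form a clique, take $\delta\in\mathcal V$ with $T_{y(g)}=\omega(u_g)$ and $T_{y(g,h)}=\omega(u_g)+\omega(u_h)$. Then $E(\delta)=0$ and $\Psi(\delta)\ge-O(1)$.

Conversely, suppose that $\Psi(\delta)\ge-2N$. Each reading is then within $O(\sqrt N)$ of an allowed value, and $\Gamma_{gh}(\delta)=O(\sqrt N)$. Allowed values are multiples of $N$. For large $N$, the nearest allowed values therefore satisfy the relations $\Gamma_{gh}=0$ exactly. The $r$ vertices they specify are pairwise adjacent. Hence $\sup\Psi\le-2N$ when there is no clique.

**Step 4: the first system.** Let $z_y=\min Z_y$. The function $\chi_y$ is convex with integer slopes, so

$$\chi_y(T)=z_yT-\frac{z_y^2}{2w_y}+\sum_{i:\,y_i=y}(T-\beta_i')_+.$$

Here each pair of consecutive elements $z<z'$ of $Z_y$ contributes $z'-z$ indices $i$, with site $y$ and threshold $\beta_i'=(z+z')/(2w_y)$.

Put $\delta_0=F^{-1}\sum_yz_yU(y)$ and $\beta_i=\beta_i'-T_{y_i}(\delta_0)$. Completing the square gives

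$$\Psi(\delta_0+\delta)=C_3-\frac12\delta^\top F\delta+\sum_i\{T_{y_i}(\delta)-\beta_i\}_+,\qquad C_3=\frac12\delta_0^\top F\delta_0-\sum_y\frac{z_y^2}{2w_y}.$$

Write the sum of positive parts as a maximum over subsets, and maximize over $\delta$ first. This yields $\max\Psi=C_3+Q^*$. Part 1 follows with $Q_0=-N-C_3$. The number of indices and all the costs are $O(N^4)$, and $Q_0=O(N^8)$.

**Step 5: the second system.** Choose a rational $y^\circ$ such that $\langle U(y^\circ),U(y)\rangle\ne0$ for all $y\in\mathcal Y_0$. This is possible because each of these functions of $y^\circ$ is analytic and is positive at $y^\circ=y$. Set $\mathcal Y=\mathcal Y_0\cup\{y^\circ\}$.

Add $J=N^{10}$ indices with site $y^\circ$ and a common cost $\beta^\circ$. A set consisting of old indices $S_0$ and $j$ new ones has value

$$Q(S_0,j)=Q(S_0)+j\Big\{\sum_{i\in S_0}\langle U(y^\circ),U(y_i)\rangle-\beta^\circ\Big\}+\frac{j^2}2\|U(y^\circ)\|^2.$$

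Changing one element of $S_0$ changes $Q(S_0)$ by $O(N^4)$. For $j=J$, the maximizer is therefore $S_0^+=\{i:\langle U(y^\circ),U(y_i)\rangle>0\}$. Choose $\beta^\circ=O(N^{10})$ so that $Q(S_0^+,J)=Q_0$. Finally,

$$Q(S_0,j)=\Big(1-\frac jJ\Big)Q(S_0,0)+\frac jJQ(S_0,J)-\frac{j(J-j)}2\|U(y^\circ)\|^2.$$

For large $N$, a set within $2$ of the maximum must thus have $j\in\{0,J\}$. By part 1, it has $j=0$ if there is a clique and $j=J$ otherwise. This proves part 2. ∎

### A.3 Proof of Proposition 3

Near $\eta_0$, the derivatives of $\log f_\eta(x)$ in $\eta$ are bounded by polynomials in $x$. For $\eta=\eta_0+\varepsilon\delta$ in a small fixed neighbourhood of $\eta_0$, Taylor's formula gives

$$D(f_0\|f_\eta)=\frac{\varepsilon^2}2\delta^\top F\delta+O(\varepsilon^3|\delta|^3),\qquad\log\frac{f_\eta(x_i)}{f_0(x_i)}=\varepsilon U(x_i)^\top\delta+O(\varepsilon^2|\delta|^2).\tag{5}$$

Replacing $y_i$ by $x_i$ in the definition of $Q(S)$ changes it by $O(M^3\zeta)=o(1)$.

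**Part 1.** Take $\delta=F^{-1}\sum_{i\in S}U(x_i)$, which is $O(M)$, and set $f_S=f_\eta+\varepsilon\sum_{i\notin S}g_i$. Since ${\rm kl}(y+w,z+w)\le{\rm kl}(y,z)$ for $w\ge0$,

$$D(\nu\|f_S)\le D\Big(f_0+\varepsilon\sum_{i\in S}g_i\,\Big\|\,f_\eta\Big).$$

For nonnegative numbers $z_j$ with sum $z$, the inequality $\log(1+x)\le\sqrt x$ gives

$$z\log z\le\sum_jz_j\log z_j+\sum_{j\ne j'}\sqrt{z_jz_{j'}}.$$

Apply this to $f_0$ and the $\varepsilon g_i$. We have $\int\sqrt{f_0\varepsilon g_i}=O(\varepsilon^{5/2})$, and $\int\sqrt{g_ig_j}$ is smaller than any power of $\varepsilon$ for $i\ne j$. Also $\int g_i\log f_\eta=\log f_\eta(x_i)+O(\varepsilon^4)$. By (3),

$$D(\nu\|f_S)\le D(f_0\|f_\eta)+\sum_{i\in S}\Big\{p+\varepsilon^2\beta_i-\varepsilon\log\frac{f_\eta(x_i)}{f_0(x_i)}\Big\}+o(\varepsilon^2).$$

Substituting (5) proves part 1.

**Part 2, preliminary bounds.** Put $I=[-L,L]$ and $I_i=[x_i-\tau_iL,x_i+\tau_iL]$. Outside $I$ we have $\nu<t$, so the integrand of $\mathcal D(f)$ is at least $\nu\log\nu-\nu$ there. Hence, for every mixture $f$,

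$$\mathcal D(f)\ge\int_I{\rm kl}(\nu,f+t)-O(tL).\tag{6}$$

Under the hypothesis, the integral in (6) is at most $p(d+M+1)$. Since ${\rm kl}(y,z)\ge(\sqrt y-\sqrt z)^2$, the Cauchy–Schwarz inequality gives, for large $N$,

$$\int_I|f-f_0|\le\varepsilon^{2/5}.\tag{7}$$

We need two further facts. First, a normal density with $s\le\zeta^2$ is smaller than any power of $\varepsilon$ at distance $\zeta/2$ or more from its mean.

Second, suppose that $f+t\le z$ on $I_i$, where $z=O(1)$. On $I_i$, $\nu$ is bounded below and $0\le\nu-\varepsilon g_i=O(1)$. Therefore ${\rm kl}(\nu,f+t)\ge\varepsilon g_i\log(\varepsilon g_i/z)-\varepsilon g_i-O(1)$ on $I_i$. By (3),

$$\int_{I_i}{\rm kl}(\nu,f+t)\ge p+\varepsilon^2\beta_i-\varepsilon\log\frac z{f_0(x_i)}-O(\varepsilon^4L).\tag{8}$$

**Part 2, counting components.** Let $f^+$ be the sum of the components with $s>\zeta^2$. Its Lipschitz constant is at most $\varepsilon^{-1/4}$. By (7), $\int_I(f^+-f_0)_+\le\varepsilon^{2/5}$. On every $B_i$ it follows that

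$$f^+\le f_0+O\big((\varepsilon^{2/5}\varepsilon^{-1/4})^{1/2}\big)=f_0+O(\varepsilon^{3/40}).$$

If $i\in S$, all the other components are negligible on $I_i$. So (8) applies with $z=f_0(x_i)+O(\varepsilon^{3/40})$. Sum over $i\in S$ and use (6) and the hypothesis. Since $M\varepsilon^{3/40}\to0$, we obtain

$$p(V+|S|-d-M)+\sum_{i\notin S}\int_{I_i}{\rm kl}(\nu,f+t)\le2\varepsilon.\tag{9}$$

As $p/\varepsilon\to\infty$, this forces $V\le d+M-|S|$. At least $M-|S|$ components are attached, so at most $d$ are unattached.

An attached component has at least half its mass in the corresponding window. By (7), the attached components have total weight $O(M\zeta+\varepsilon^{2/5})=o(1)$. The sum of the unattached components therefore tends to $f_0$ locally in $L^1$.

Consider any sequence of such mixtures with $N\to\infty$. Along a subsequence, each weighted unattached component converges vaguely to zero, to a point mass, or to a multiple of a normal law. There are at most $d$ limits, and their sum has density $f_0$. By linear independence of distinct normal densities, the limits are exactly the $d$ components of $f_0$.

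Thus, for large $N$, there are exactly $d$ unattached components, and their sum is $f_\eta$ with $\eta=\eta_0+o(1)$. Consequently $V=d+M-|S|$, and each $i\notin S$ has exactly one attached component.

Suppose that the component attached to $i$ had weight below $2\varepsilon^{3/2}$. Then $\int_{I_i}(f+t)\le3\varepsilon^{3/2}$, while $\int_{I_i}\nu\ge\varepsilon/2$. The log-sum inequality would give $\int_{I_i}{\rm kl}(\nu,f+t)\ge\varepsilon L/5$, contradicting (9).

**Part 2, the second-order bound.** On $I'=I\setminus\bigcup_iB_i$ we have $f_0\le\nu\le(1+t)f_0$ and $f_\eta\le f+t\le f_\eta+2t$. By convexity of ${\rm kl}$ in its first argument and $\log(1+x)\le\sqrt x$,

$${\rm kl}(\nu,f+t)\ge{\rm kl}(f_0,f_\eta)-tf_0|\log(f_0/f_\eta)|-2f_0\sqrt{2t/f_\eta}\qquad\text{on }I'.$$

The last two terms integrate to $O(\sqrt t)$, because $\eta$ is close to $\eta_0$.

Write $\eta=\eta_0+\varepsilon\delta$. The complement of $I'$ contributes $O(M\zeta\varepsilon^2|\delta|^2+t)$ to $D(f_0\|f_\eta)$. For $i\in S$, apply (8) with $z=f_\eta(x_i)+O(\varepsilon^4L)$. Discarding the rest of the integral in (6) and using (5), we find

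$$\frac{\mathcal D(f)-p|S|}{\varepsilon^2}\ge\frac12\delta^\top F\delta-\sum_{i\in S}\{U(x_i)^\top\delta-\beta_i\}-O\big(|\delta|^2(\varepsilon|\delta|+M\zeta)\big)-o(1).$$

Both $\varepsilon|\delta|$ and $M\zeta$ tend to zero. If $|\delta|$ exceeds a large constant times $M$, the right side is at least $\sum_{i\in S}\beta_i-o(1)\ge-Q(S)-o(1)$. Otherwise the error term is $O(M^3\zeta)=o(1)$, and minimizing the quadratic gives $-Q(S)-o(1)$ again. Adding $pV=p(d+M-|S|)$ completes the proof. ∎

### A.4 Proof of Proposition 4

We work in the units of the $Y_l$. Let $P_*$ be the baseline measure in these units, and let $Z$ be the marginal likelihood. Set $\Lambda=0$ in the budget design and $\Lambda=\bar np$ in the price design. Put $\ell_n=n\int\bar\nu\log\bar\nu$ and

$$W_0=\ell_n-\bar np(d+M)+\bar n\varepsilon^2Q^*.$$

Let $W=W_0+\bar npH$ in the budget design and $W=W_0$ in the price design. The choice of $A$ ensures that $t\ge n^{-1/10}$ and $M(n^{3/4}+n^\alpha)=o(n\varepsilon^2)$.

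**Step 1: a uniform law of large numbers.** Let $f=\sum_jf_j$ be a mixture of mass at most $2$, with standard deviations $s_j$. For $z>0$ we have $|(\log(z+f))'|\le\sum_j|f_j'|/(z+f_j)$. The total variation of $\log(z+f)$ is therefore at most $2\sum_j\log\{1+1/(zs_j)\}$. For typical data, integration by parts gives

$$\Big|\sum_l\log\{z+f(Y_l)\}-n\int\bar\nu\log(z+f)\Big|\le q\sum_j\log\Big(1+\frac1{zs_j}\Big),\qquad q=2\sqrt n\log n.\tag{10}$$

**Step 2: the price of an atom.** Let $\Theta_Y=\{\theta:\max_l\mathcal N(Y_l;\theta)>t/6\}$. Let $\mathcal O$ be any square of side $1/n$ centred at a point with $\mu=O(1)$ and $s\in[\varepsilon^5,2]$. We claim that, for large $N$,

$$\int_{\Theta_Y}\Big(1+\frac1{ts}\Big)^qP_*(d\theta)\le e^{-\Lambda+n^{3/4}},\qquad P_*(\mathcal O)\ge e^{-\Lambda-n^{3/4}}.\tag{11}$$

In every case, the log-density of $P_*$ on $\mathcal O$ is at least $-\Lambda-O(\sqrt n+\varepsilon^{-10})$. This proves the second bound. For the first there are three cases.

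- *Budget design.* Gamma moments bound the integral by $\exp\{O(q\log n)\}$.
- *Price design under (I).* Since $\mathcal N(y;\theta)\le1/|y-\mu|$, every $\theta\in\Theta_Y$ has $|\mu|\le\log n+6/t$. Under $\mu\sim N(-\Delta,v)$, this has probability at most $\exp\{-\Lambda+O(n^{3/5})\}$. The variable $s$ is independent of $\mu$ and is handled as before.
- *Price design under (C).* The density of $s$ is $O(e^{-\Lambda}s^{-2a-1})$. The range $s\ge n^{-5}$ contributes at most $\exp\{-\Lambda+O(q\log n)\}$. If $s<n^{-5}$ and $\theta\in\Theta_Y$, then $|\mu-Y_l|\le\sqrt s$ for some $l$. Since $|Y_l|\ge n^{-2}$, this implies $|\mu|\ge\sqrt s$, which has conditional probability at most $2e^{-1/(2vs)}$. This range contributes $O(e^{-\Lambda})$.

**Step 3: a lower bound on $Z$.** Let $V^*=d+M-|S^*|$. Let $f^*$ be $f_{S^*}$ normalized to mass one, with weights $w_j^*$. Among positive multiples of $f^*$, the divergence $D(\nu\|\cdot)$ is smallest when the two masses agree. Hence

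$$n\int\bar\nu\log f^*\ge\ell_n-\bar nD(\nu\|f_{S^*}).$$

For any counts we have $\prod_j(n_j/n)^{n_j}\ge\prod_j(w_j^*)^{n_j}$. A partition arises from at most $(V^*)^{V^*}$ allocations of the data to $V^*$ labels. Since $V^*\le H$, (2) gives

$$Z\ge e^{-O(M\log n+n^\alpha)}\int\prod_l\sum_{j=1}^{V^*}w_j^*\mathcal N(Y_l;\theta_j)\prod_jP_*(d\theta_j).$$

Restrict each $\theta_j$ to the square of side $1/n$ around the corresponding atom of $f^*$. On these squares, the log-likelihood differs from that of $f^*$ by $O(\varepsilon^{-15}\log^2n)$.

Apply (10) to $f^*$ with $z=e^{-\log^3n}$. Adding this $z$ changes the log-likelihood by $o(1)$, because $f^*(Y_l)\ge e^{-O(\log^2n)}$. Together with (11) and Proposition 3(1), this gives

$$\log Z\ge\ell_n-\bar n\{p|S^*|-\varepsilon^2Q^*\}-\Lambda V^*-o(n\varepsilon^2)=W-o(n\varepsilon^2).\tag{12}$$

**Step 4: an upper bound valid for every EPPF.** Given $\theta_1,\dots,\theta_n$, call observation $l$ *stray* if $\mathcal N(Y_l;\theta_l)\le t/6$. Let $n_0$ be the number of strays.

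Suppose that the other observations occupy $V$ clusters. Let $n_1,\dots,n_V$ be the numbers of non-stray members, and let $\theta_1^*,\dots,\theta_V^*\in\Theta_Y$ be the atoms. Define

$$f=\sum_{j=1}^V\frac{n_j}{\bar n}\mathcal N(\cdot\,;\theta_j^*),\qquad\Xi=\mathcal D(f)+\frac{n_0}{\bar n}+p(V-d-M)+\varepsilon^2Q^*.$$

By Proposition 3(2), $\Xi\ge-o(\varepsilon^2)$ always; if the hypothesis of that result fails, then $\Xi>\varepsilon$. By (6), $\Xi\ge pV/3$ whenever $V>2(d+M)$.

Fix the set of strays and the partition of the other $n'=n-n_0$ indices. This restricted partition has prior probability $\Pi_H(n_1,\dots,n_V)$. At least $n'!/(V!\prod_jn_j!)$ partitions of the same set have that probability. The standard lower bound for multinomial coefficients and $(n/n')^{n'}\le e^{n_0}$ give

$$\Pi_H(n_1,\dots,n_V)\le(n+1)^{2V}e^{n_0}\prod_{j=1}^V(n_j/n)^{n_j}.$$

Given the restricted partition, the $V$ atoms are iid from $P_*$. Each stray contributes at most $t/6$ to the likelihood. Summing over all allocations with the given counts, at fixed atoms, therefore gives at most

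$$(n+1)^{2V}\prod_l\Big\{\frac{et}6+\sum_j\frac{n_j}n\mathcal N(Y_l;\theta_j^*)\Big\}\le(n+1)^{2V}\prod_l\frac{t+f(Y_l)}{1+M\varepsilon}.$$

By the definition of $\mathcal D$,

$$n\int\bar\nu\log\frac{t+f}{1+M\varepsilon}=\ell_n-\bar n\mathcal D(f)-n_0.$$

Now apply (10), integrate the atoms using (11), and sum over the at most $(n+1)^V$ vectors of counts. In the budget design, also use $V\le H$. The unnormalized posterior mass of the configurations with a given $V$ and with $\Xi\ge z$ is then at most

$$\exp\{W-\bar nz+2Vn^{3/4}\}.\tag{13}$$

Sum (13) over $V$, using $\Xi\ge pV/3$ for $V>2(d+M)$. With (12), this yields

$$\log Z=W+o(n\varepsilon^2),\qquad\mathbb P(\Xi>\varepsilon^2\mid X_1,\dots,X_n)\le e^{-n\varepsilon^2/2}.\tag{14}$$

**Step 5: reading the partition.** On the event $\Xi\le\varepsilon^2$, Proposition 3(2) applies to $f$. For the associated set $S$ it gives

$$\varepsilon^2\{Q^*-Q(S)\}+n_0/\bar n\le\varepsilon^2\{1+o(1)\}.$$

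Hence $Q(S)\ge Q^*-2$ and $n_0\le2n\varepsilon^2=o(m)$.

Each of the $V$ clusters has at least $2\bar n\varepsilon^{3/2}\ge m$ members. Any other cluster consists only of strays, and so has fewer than $m$. Therefore $K_n(m)=V=d+M-|S|$.

All non-stray members of a cluster attached to $i$ lie in $B_i$. An unattached cluster has at least $\bar n/(2d)$ members, whereas each $B_i$ contains only $O(n\zeta)$ observations. It follows that $\hat S=S$.

Finally, consider the price design under (C). If some cluster consists only of strays, select one of its observations $l$. Its atom is a priori independent of the $V$ atoms above. In Step 4, its factor $t/6$ can thus be replaced by

$$\int\mathcal N(Y_l;\theta)P_*(d\theta)=O(e^{-\Lambda}|Y_l|^{-2a-1})\le n^{O(1)}e^{-\Lambda}.$$

Summing over $l$ and using (12) and (13) shows that such a cluster exists with posterior probability at most $e^{-\Lambda/2}$. Outside this event, $K_n=V$. ∎

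### A.5 Proofs of Theorems 1–3

Fix $r$ and a graph on $N$ vertices with at least one edge. Construct a system by Proposition 2, and simulate a rounded iid sample from $\bar\nu$ with total variation error $o(1)$. The sample is typical with probability $1-o(1)$.

We have $n=N^{1100A}$. The time needed to produce the input of either design, and the length of that input, are $O(N^C)$ with $C$ independent of $r$. In particular, $\lambda$ has $O(n)$ bits. For large $N$ we also have $d+M\le n^\gamma$ and $n^{1-\gamma}=o(n\varepsilon^2)$. By (K), it suffices to show that each hypothetical algorithm would decide whether the graph has an $r$-clique.

For any event $\mathcal E$, the entropy inequality gives

$$\mathcal Q(\mathcal E)\le\frac{{\rm KL}(\mathcal Q\|\mathcal P)+\log2}{\log\{1/\mathcal P(\mathcal E)\}}.$$

Under either condition of Definition 2, the output of a $\gamma$-accurate algorithm therefore satisfies the conclusion of Proposition 4 with probability at least $3/4-o(1)$. Since $(9/10)(3/4)>2/3$, the arguments below also prove Remark 1.

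**Theorem 1.** Use the first system, with $X_l=Y_l$. Run the sampler once for each $H\in\{d,\dots,d+M\}$, and compute $Q(\hat S)$ to precision $1/2$. Report a clique if one of the computed values exceeds $Q_0$.

If there is no clique, this never happens. If there is one, the run with $H=d+M-|S^*|$ gives $Q(\hat S)\ge Q_0+1$ with probability at least $3/4-o(1)$. This contradicts (K). ∎

**Theorem 2.** Use the second system in the price design, with $K=N^5$. By Propositions 2(2) and 4, with posterior probability at least $1-e^{-n^{1-\gamma}}$, we have $K_n(m)\ge K^2$ if there is a clique and $K_n(m)\le K$ otherwise.

A distinguishing algorithm, or a single draw from a $\gamma$-accurate sampler, would decide which case holds. Under (I), $\max_l|X_l|\le\Delta+\log n=o(\sqrt n)$. Under (C), Proposition 4 allows $K_n(m)$ to be replaced by $K_n$. ∎

**Theorem 3.** The number $\ell_n$ can be computed within $o(n\varepsilon^2)$ in polynomial time by one-dimensional quadrature. In the price design, the marginal likelihoods of the $X_l$ and of the $Y_l$ differ by a known Jacobian. By (14), an approximation of the log marginal likelihood within $n^{1-\gamma}$ determines $Q^*$ within $o(1)$, and so decides the clique problem.

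For $X_l=Y_l$ and finite $H$, write $Z_H$ for the marginal likelihood. Step 4 of A.4 applies to every $H\in\{d,\dots,d+M\}$, and gives

$$\log Z_H-\bar npH\le W_0+o(n\varepsilon^2).$$

By (12), equality holds up to $o(n\varepsilon^2)$ at $H=d+M-|S^*|$. The maximum over $H$ again determines $Q^*$ within $o(1)$. Taking medians of repeated runs makes all the approximations simultaneously valid with high probability.

The same two bounds hold with the constrained maximum likelihood in place of $Z_H$. For the lower bound, use $f^*$ from Step 3 of A.4, whose standard deviations exceed $1/n$.

For the upper bound, multiply any admissible density by $1+M\varepsilon$ and call the result $f$. By (10) with $z=t$, the log-likelihood of that density is at most

$$\ell_n-\bar n\mathcal D(f)+O(M\sqrt n\log^2n).$$

Proposition 3(2) gives $\mathcal D(f)+pH\ge p(d+M)-\varepsilon^2\{Q^*+o(1)\}$, which is the required bound. An approximation of the maximum log-likelihood would therefore also determine $Q^*$, contradicting (K). ∎
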